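\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\begin{document}

\title{Short Convergence Proofs for the Fully Adaptive Frank-Wolfe Algorithm on Relatively Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for the Fully Adaptive Frank-Wolfe Algorithm}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Vyguzov and Stonyakin for the Frank-Wolfe method that adapts both the relative smoothness constant and the triangle scaling exponent. Earlier arguments derive an error bound with fractional exponents from an auxiliary minimization problem. We show that this step can be omitted: for every admissible exponent, the theorem follows from $(a+b)^2\ge 4ab$, with a better constant than the one stated. The sublinear rate follows from one telescoping inequality. The accompanying estimate up to a prescribed accuracy takes one line, and no longer requires an interior minimizer.
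\end{abstract}

\section{Introduction}

Let $Q\subset\mathbb{R}^n$ be compact and convex, and let $f$ be convex and differentiable on $Q$. The problem is
\begin{equation}\label{eq:problem}
	\min_{x\in Q} f(x).
\end{equation}
Fix a minimizer $x^*$ and put $f^*=f(x^*)$. A differentiable convex function $h$ defines the Bregman divergence $V(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge0$. The objective is \emph{relatively smooth} \cite{BBT,LFN} if, for some $L>0$,
\begin{equation}\label{eq:rs}
	f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+LV(x,y),\qquad x,y\in Q.
\end{equation}
The divergence has \emph{triangle scaling exponent} $\gamma\in(1,2]$ \cite{HRX} if
\begin{equation}\label{eq:tse}
	V\bigl((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\bigr)\le\theta^\gamma V(z,\tilde z)
\end{equation}
for all $\theta\in[0,1]$ and $x,z,\tilde z\in Q$.

Vyguzov and Stonyakin \cite{VS25} introduced a Frank-Wolfe method that searches for both $L$ and $\gamma$ as it runs. Their main result \cite[Theorem~2]{VS25} is a linear rate under a scaling condition, recalled in Section~\ref{sec:linear}, and the following hypothesis.

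\begin{definition}
	The function $f$ is \emph{relatively strongly convex} with constant $\mu>0$ if\,\footnote{Definition~1 of \cite{VS25} is printed with $\mu L$ in place of $\mu$. The proof given there and the definition in \cite{VS24} both use \eqref{eq:rsc}, and we follow them. For the printed normalization, read $\mu L$ for $\mu$ below.}
	\begin{equation}\label{eq:rsc}
		f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\mu V(x,y),\qquad x,y\in Q.
	\end{equation}
\end{definition}

Our proof of that result rests on one observation. Apart from a constant, the lower bound for the step size is a power, with exponent at least one, of the ratio
\[
	\frac{\langle\nabla f(x),x-x^*\rangle}{\mu V(x^*,x)}.
\]
By \eqref{eq:rsc} this ratio is itself at least one. We can therefore drop the exponent, and only a quadratic inequality remains.

\subsection{Contributions and Outline}

Section~\ref{sec:method} contains the following results. Their proofs use nothing from the cited papers.
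\begin{itemize}
	\item Theorem~\ref{th:linear} is the linear rate of \cite{VS25}, with its coefficient $\gamma^{\gamma/(\gamma-1)}/(\gamma+1)$ raised to $2$. The proof consists of the three displays \eqref{eq:progress}, \eqref{eq:steplower} and \eqref{eq:square}.
	\item Theorem~\ref{th:sublinear} is the sublinear rate of \cite{VS25}, with the same constant. One recurrence covers all iterations, including the first one and those with a full step.
	\item Corollary~\ref{cor:eps} improves the estimate up to accuracy $\epsilon$ in \cite{VS25,VS24} and removes its assumption that $x^*$ is interior.
\end{itemize}
Section~\ref{sec:distributed} checks that the distributed variant of the method is covered as well.

\subsection{Related works}

The method goes back to Frank and Wolfe \cite{FW} and to Levitin and Polyak \cite{LP}. Backtracking on the Euclidean smoothness constant is analyzed in \cite{PNAJ,Aiv}. Takahashi, Pokutta and Takeda \cite{TPT} also adapt a Bregman scaling exponent. They use a different step size and obtain linear rates from H\"older error bounds.

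The closest work is \cite{VS24}, where $\gamma$ is fixed. Lemma~3 of its revised arXiv version gives the simplest complete proof of the linear rate that we know. (The calculation printed in \cite{VS25} ends with half of the coefficient claimed in the theorem.) The proof in \cite{VS24} first substitutes the step size into the upper model, in two cases. It then minimizes
\[
	\alpha\mapsto\alpha\langle\nabla f(x_k),x^*-x_k\rangle+\alpha^\gamma\mu V(x^*,x_k)
\]
to bound the residual, and finally matches the fractional powers in the two estimates. Our proof needs neither this minimization nor the matching, and its progress lemma has no cases. For $\gamma<2$ the coefficient in \cite{VS24} exceeds $2$; Remark~\ref{rem:bernoulli} recovers it too.

Several ingredients are known. Measuring progress by the step size times the gap is standard; see \cite{Pena,TPT}. For $\gamma=2$, inequality \eqref{eq:square} amounts to the usual Euclidean argument under an angle condition \cite{LJJ,BRZ}. What we add is the reduction of every exponent to that case. For a full Euclidean step, inequality \eqref{eq:min} appears in \cite[Lemma~1]{Aiv}. Passing to reciprocal powers of the residual is also classical; see \cite[Lemma~4.1]{BLY}, its use in \cite{Pena}, and \cite[Theorem~3]{VS24} for $\gamma=2$.

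\subsection{Frank-Wolfe gap}

Given $x_k\in Q$, let $s_k$ minimize $\langle\nabla f(x_k),\cdot\rangle$ over $Q$.

\begin{definition}
	The \emph{Frank-Wolfe gap} at $x_k$ is $G_k=\langle\nabla f(x_k),x_k-s_k\rangle$.
\end{definition}

We also write
\[
	r_k=f(x_k)-f^*,\qquad A_k=\langle\nabla f(x_k),x_k-x^*\rangle,\qquad V_k=V(s_k,x_k).
\]
The choice of $s_k$ and the convexity of $f$ give
\begin{equation}\label{eq:gap}
	G_k\ge A_k\ge r_k\ge0.
\end{equation}
By \eqref{eq:gap} and first-order optimality, $G_k=0$ exactly when $x_k$ solves \eqref{eq:problem}.

\section{Frank-Wolfe Method with Fully Adaptive Step Size}\label{sec:method}

The method of \cite{VS25} moves to $x_{k+1}=x_k+\alpha_k(s_k-x_k)$, where
\begin{equation}\label{eq:step}
	\alpha_k=\min\left\{\left(\frac{G_k}{2L_kV_k}\right)^{1/(\gamma_k-1)},\,1\right\},
\end{equation}
with $\alpha_k=1$ if $V_k=0$. A step is \emph{full} if $\alpha_k=1$. The parameters $L_k>0$ and $\gamma_k\in(1,2]$ are adjusted until
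\begin{equation}\label{eq:test}
	f(x_{k+1})\le f(x_k)-\alpha_kG_k+\alpha_k^{\gamma_k}L_kV_k.
\end{equation}

\begin{algorithm}
	\caption{Fully adaptive Frank-Wolfe method, after \cite{VS25}}\label{alg:fw}
	\begin{algorithmic}[1]
		\Require $x_0\in Q$, $L_{-1}>0$, $\gamma_{-1}=2$, $\eta>1$
		\For{$k=0,1,2,\dots$}
		\State Compute $s_k$ and $G_k$, and stop if $G_k=0$
		\State $L_k\gets L_{k-1}/2$, \ $\gamma_k\gets\min\{\gamma_{k-1}+\eta(\gamma_{k-1}-1),2\}$
		\While{the step \eqref{eq:step} fails the test \eqref{eq:test}}
		\State Alternately set $L_k\gets2L_k$ or $\gamma_k\gets1+(\gamma_k-1)/\eta$
		\EndWhile
		\State $x_{k+1}\gets x_k+\alpha_k(s_k-x_k)$
		\EndFor
	\end{algorithmic}
\end{algorithm}

The rate proofs use only \eqref{eq:step} and \eqref{eq:test}, so they hold however the parameters are found. From now on, suppose that $k\ge1$ steps have been taken. Then $r_i>0$ and $0<\alpha_i\le1$ for $i<k$. Let $L_{\max}$ and $\gamma_{\min}\in(1,2]$ be any numbers with $L_i\le L_{\max}$ and $\gamma_i\ge\gamma_{\min}$ for $i<k$. This includes the choice in \cite{VS25}, which takes the maximum and minimum over $i\le k$. Put
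\[
	p=\frac1{\gamma_{\min}-1}\ge1.
\]

\subsection{Sublinear Convergence Rate}

Both rates start from the following form of the test.

\begin{lemma}[Progress lemma]
	For $i<k$, let $m_i=2L_iV_i\alpha_i^{\gamma_i-1}$. Then
	\begin{equation}\label{eq:progress}
		r_{i+1}\le r_i-\alpha_iG_i+\tfrac12\alpha_im_i\le r_i-\tfrac12\alpha_iG_i.
	\end{equation}
\end{lemma}

\begin{proof}
	The first inequality is \eqref{eq:test}. The second holds because \eqref{eq:step} says that $m_i=\min\{G_i,2L_iV_i\}$. \qed
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{VS25}}]\label{th:sublinear}
	If $V(x,y)\le R^2/2$ for all $x,y\in Q$, then
	\[
		f(x_k)-f^*\le\left(\frac2{k+2}\right)^{\gamma_{\min}-1}L_{\max}R^2.
	\]
\end{theorem}

\begin{proof}
	Put $K=L_{\max}R^2$, so that $m_i\le K\alpha_i^{1/p}$. Since $r_i\le G_i$, the right side of \eqref{eq:progress} is at most $(1-\alpha_i/2)r_i$, and the middle expression is at most $(1-\alpha_i)G_i+\alpha_im_i/2$. The latter equals $(1-\alpha_i/2)m_i$, because $G_i=m_i$ unless $\alpha_i=1$. Hence
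	\begin{equation}\label{eq:min}
		r_{i+1}\le\left(1-\frac{\alpha_i}2\right)\min\bigl\{r_i,\,K\alpha_i^{1/p}\bigr\}.
	\end{equation}
	We may assume $r_k>0$. Put $w_i=(K/r_i)^p$. As $(1-\alpha_i/2)^{-p}\ge1+\alpha_i/2$,
	\[
		w_{i+1}\ge\left(1+\frac{\alpha_i}2\right)\max\left\{w_i,\frac1{\alpha_i}\right\}\ge\max\{w_i,1\}+\frac12.
	\]
	Thus $w_k\ge1+k/2$, which is the claim. \qed
\end{proof}

\subsection{Analysis of Adaptation Steps}

Assumptions \eqref{eq:rs} and \eqref{eq:tse} serve only to make the search succeed. For $\alpha\in[0,1]$ they give
\[
	f\bigl(x_i+\alpha(s_i-x_i)\bigr)\le f(x_i)-\alpha G_i+\alpha^\gamma LV_i.
\]
The test therefore passes whenever $L_i\ge L$ and $\gamma_i\le\gamma$. Alternating the two updates reaches this region in finitely many trials.

\begin{remark}
	The listing in \cite{VS25} chooses between the updates by the parity of the outer index. We alternate between trials so that the termination argument above applies. Our estimates hold for all iterates produced under either convention.
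\end{remark}

\subsection{Linear Convergence Rate}\label{sec:linear}

We state the scaling condition of \cite{VS25} with its denominators cleared.

\begin{definition}
	The \emph{scaling condition} holds with constant $\tau>0$ if
	\begin{equation}\label{eq:scaling}
		G_i\,V(x^*,x_i)\ge\tau A_iV_i\qquad\text{for all } i<k.
	\end{equation}
\end{definition}

\begin{theorem}\label{th:linear}
	Assume \eqref{eq:rsc} and \eqref{eq:scaling}, and let $t$ of the first $k$ steps be full. Then, for every $c\in(0,2]$,
	\begin{equation}\label{eq:linear}
		f(x_k)-f^*\le\bigl(f(x_0)-f^*\bigr)\left(\frac12\right)^{t}\left(1-c\left(\frac{\tau\mu}{2L_{\max}}\right)^{1/(\gamma_{\min}-1)}\right)^{k-t}.
	\end{equation}
\end{theorem}

This contains \cite[Theorem~2]{VS25}, which is the case
\[
	c=\frac{\gamma_{\min}^{\gamma_{\min}/(\gamma_{\min}-1)}}{\gamma_{\min}+1}
	=\frac{\gamma_{\min}}{\gamma_{\min}+1}\left(1+\frac1p\right)^p<\frac{2e}3<2.
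\]

\begin{proof}
	A full step gives $r_{i+1}\le r_i/2$, by \eqref{eq:progress} and \eqref{eq:gap}.

	Let $\alpha_i<1$, and put $\kappa=\tau\mu/(2L_{\max})$ and $b=\mu V(x^*,x_i)$. Here $A_iV_i>0$, so $b>0$ by \eqref{eq:scaling}. Inequality \eqref{eq:rsc} at $(x^*,x_i)$ reads $A_i\ge r_i+b$. Therefore
	\begin{equation}\label{eq:steplower}
		\alpha_i\ge\left(\frac{G_i}{2L_iV_i}\right)^p\ge\left(\kappa\,\frac{A_i}b\right)^p\ge\kappa^p\,\frac{A_i}b.
	\end{equation}
	The first inequality holds because the base in \eqref{eq:step} is less than one and its exponent is at most $p$. The second follows from \eqref{eq:scaling}, and the third from $A_i/b\ge1$ and $p\ge1$. Now \eqref{eq:progress} and \eqref{eq:gap} give
	\begin{equation}\label{eq:square}
		r_i-r_{i+1}\ge\frac{\alpha_iA_i}2\ge\kappa^p\,\frac{(r_i+b)^2}{2b}\ge2\kappa^pr_i.
	\end{equation}
	Thus $0\le r_{i+1}/r_i\le1-c\kappa^p$ at every step that is not full. Multiplying the $k$ ratios proves \eqref{eq:linear}. \qed
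\end{proof}

An explicit value of $\tau$ is available as long as a prescribed accuracy has not been reached.

\begin{corollary}\label{cor:eps}
	Assume \eqref{eq:rsc}, and let $V\le D_V$ on $Q\times Q$. If $V(x^*,x_i)\ge\epsilon>0$ for all $i<k$, then \eqref{eq:linear} holds for every $\tau\in(0,\epsilon/D_V]$, wherever $x^*$ lies in $Q$.
\end{corollary}

\begin{proof}
	By \eqref{eq:gap}, $G_iV(x^*,x_i)\ge\epsilon A_i\ge\tau A_iV_i$. \qed
\end{proof}

Lemma~4 of \cite{VS25} and Theorem~2 of \cite{VS24} assume that $x^*$ is interior. They obtain the smaller value $\tau=(\delta/D)(\epsilon/D_V)$, where $D$ is the diameter of $Q$ and $\delta$ is the distance from $x^*$ to its boundary. They need the same restriction on $V(x^*,x_i)$, which appears in the proof of the former and in the statement of the latter. As in those results, the contraction factor in Corollary~\ref{cor:eps} depends on $\epsilon$.

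The next two remarks concern only the coefficient $c$.

\begin{remark}
	No constant larger than $2$ can replace it in Theorem~\ref{th:linear}. Take $Q=[0,2]\times[-1,1]$, $f=h=\frac12\|\cdot\|_2^2$, $x_0=(1,0)$ and $s_0=(0,1)$. Then $G_0=A_0=V_0=1$, and the hypotheses hold for $k=1$ with $\mu=1$ and $\tau=1/2$. The parameters $L_0=1$ and $\gamma_0=2$ pass the test and give $x_1=(1/2,1/2)$. Thus $\kappa=1/4$ and $r_1=r_0/2=(1-2\kappa)r_0$.
\end{remark}

\begin{remark}\label{rem:bernoulli}
	To obtain the exponent-dependent coefficient of \cite[Lemma~3]{VS24}, omit the last inequality in \eqref{eq:steplower}. Bernoulli's inequality $y^{p+1}\ge(p+1)y-p$ at $y=A_i/(\gamma_{\min}b)$ gives $y^{p+1}\ge p(A_i/b-1)\ge pr_i/b$. Hence
	\[
		r_i-r_{i+1}\ge\frac{\kappa^pb}2\,(\gamma_{\min}y)^{p+1}\ge\frac{\gamma_{\min}^{\gamma_{\min}/(\gamma_{\min}-1)}}{2(\gamma_{\min}-1)}\,\kappa^pr_i.
	\]
	This estimate and \eqref{eq:square} involve a single step, so both also hold with $L_i,\gamma_i$ in place of $L_{\max},\gamma_{\min}$.
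\end{remark}

\section{Application to Distributed Optimization}\label{sec:distributed}

The application in \cite{VS25} uses the reference function of Hendrikx et al.\ \cite{Hen}. Let $f$ be an average of local losses that is $\mu_0$-strongly convex in the Euclidean norm. Suppose that the central node holds a differentiable convex function $\tilde f$ such that $\nabla(f-\tilde f)$ is $\sigma$-Lipschitz. Take $h=\tilde f+\frac\sigma2\|\cdot\|_2^2$, and let $V_f$ be the Bregman divergence of $f$. Then
\[
	0\le V(x,y)-V_f(x,y)\le\sigma\|x-y\|_2^2\le\frac{2\sigma}{\mu_0}V_f(x,y).
\]
So \eqref{eq:rs} holds with $L=1$, and \eqref{eq:rsc} holds with $\mu=\mu_0/(\mu_0+2\sigma)$.

Keep $L_i=1$ and accept a step when $V(x_{i+1},x_i)\le\alpha_i^{\gamma_i}V_i$. This test uses no values of $f$, and by \eqref{eq:rs} it implies \eqref{eq:test}. Under \eqref{eq:scaling}, Theorem~\ref{th:linear} therefore applies with
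\[
	\frac{\tau\mu}{2L_{\max}}=\frac{\tau}{2(1+2\sigma/\mu_0)}.
\]

\section{Conclusion}

Both convergence theorems of \cite{VS25} follow directly from the acceptance test in the form \eqref{eq:progress}. The sublinear rate is a telescoping estimate for a reciprocal power of the residual. For the linear rate, relative strong convexity allows the exponent to be dropped, and the same quadratic inequality then serves for all $\gamma_{\min}\in(1,2]$.

\end{document}
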